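# The Exact Depth of CosNet: Factoring Matrices into Phase-Only Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding module of the complex-valued spectral kernel network CosNet multiplies its features by matrices whose entries all have modulus one. Such a layer has half the parameters of a general complex layer. We ask how much depth makes up for the missing amplitudes when the width $n$ is fixed. For every $n\ge10$, we prove that each invertible complex matrix is a scalar multiple of a product of three such layers. This is optimal, because the scalar multiples of two-layer products form a nowhere dense null set. Four layers represent every matrix. We also control the scalar. If $4\mid n$ and the entries are normalized to modulus $n^{-1/2}$, then $L$ layers exactly represent every matrix of operator norm at most $1-L_0/L$, where $L_0$ is an absolute constant. The limiting radius $1$ is optimal. The earlier constructions known to us either double the width or use a depth proportional to $n$.

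## 1 Introduction

A complex weight scales a signal and shifts its phase. CosNet, introduced by Xue *et al.* [2023], keeps only the second operation. It maps the input to a vector $\Phi(x)$ of complex spectral features and then applies weights $W=\cos\Theta+i\sin\Theta$, where $\Theta$ is real and the functions act entrywise. No activation separates these layers (Equations (11)–(14) of that paper). The network therefore computes
$$x\longmapsto W_L\cdots W_1\Phi(x).$$

In an unconstrained linear network of fixed width, depth adds no expressive power. Here it does, since a product of phase-only matrices is usually not phase-only. Counting parameters shows that at least three square layers are needed to represent a general matrix. However, counting gives no upper bound. The weights range over a compact real torus, so the products could fill an open set and still miss an open set of directions. Moreover, a target might be reachable only after multiplication by a scalar that decays rapidly with the width.

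In this paper, we rule out both obstacles. Our contributions are as follows:

- We prove that, up to a scalar, the minimal depth for representing all invertible matrices is exactly three, at every width $n\ge10$.
- We prove that four layers represent all matrices at these widths.
- For widths divisible by four, we show that a depth independent of the width brings the scalar within any prescribed percentage of the Hadamard bound.

## 2 Related Work

**Phase-only weights** Xue *et al.* [2023] discuss the parameter savings of CosNet and bound its generalization error, but do not determine which linear maps it represents. The same constraint occurs in analog beamforming. There the standard device is to write a complex number of modulus at most two as a sum of two phases (Zhang *et al.* [2005]). Morsali *et al.* [2021] use it to implement arbitrary network layers as scaled sums of two phase-only matrices. Written as a product, this construction has hidden width $2n$. Our factors are all $n\times n$.

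**Products of structured matrices** Every matrix is a product of at most $2n-1$ circulant and diagonal matrices (Huhtanen and Perämäki [2015]), and of $O(n)$ Toeplitz matrices (Ye and Lim [2016]). The closest results to ours interleave Fourier transforms with diagonal phase masks. López Pastor *et al.* [2021] realize unitary matrices with $6n+1$ masks, and Girouard and Quesada [2025] use $2n+5$ masks for even $n$; see also Álvarez-Vizoso and Barral [2025]. Absorbing the masks into the transforms expresses a unitary matrix, up to scale, as a product of $2n+4$ phase-only matrices. A mask has only $n$ parameters, so every scheme of this kind needs $\Omega(n)$ layers. We know of no earlier bound independent of $n$ for square phase-only factors.

## 3 Exact Representation by Phase-Only Layers

In this section, we fix the notation, describe the two constructions, and state the results.

### 3.1 Preliminary

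**Notations** Let $\mathbb T$ be the unit circle. A *phase vector* or *phase matrix* has all its entries in $\mathbb T$. Put
$$\mathcal T=\mathbb T^{n\times n},\qquad \mathcal F=n^{-1/2}\,\mathcal T,$$
and let $\mathcal T^L$ and $\mathcal F^L$ be the sets of products of exactly $L$ factors. We write $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $\oplus$ for the block diagonal sum. The symbols $\bar M$, $M^\top$ and $M^*$ denote the conjugate, transpose and adjoint. The operator norm is $\|M\|$, and $\|M\|_{\max}$ is the largest modulus of an entry.

**Preliminary knowledge** Both $\mathcal T^L$ and $\mathcal F^L$ are invariant under adjoints. They are also invariant under multiplication on either side by permutation matrices and diagonal unitaries. A number of modulus at most two is a sum of two phases. It is then a sum of any larger number of phases, because
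$$u=e^{i\pi/3}u+e^{-i\pi/3}u. \tag{1}$$

### 3.2 Overall architecture

**Three-layer construction** Near the all-ones matrix, a phase matrix behaves like an arbitrary real matrix, apart from one dominant direction. We place both outer layers in this regime and cancel their dominant directions with a middle layer whose row and column sums nearly vanish. Real row and column operations on a complex matrix $N$ preserve the eigenvalues of the pencil $N-\lambda\bar N$. The middle layer must therefore supply these eigenvalues. We construct a single phase matrix whose small perturbations supply every simple spectrum. This step borrows the idea of pole placement from control theory (Wonham [1967]).

**Norm-controlled construction** Small phase changes in a complex Hadamard matrix produce block shears with small entries, and the attenuation is quadratic in the size of the change. We multiply the blocks by taking commutators, as in Ben-Or and Cleve [1992]. Kashin representations (Kashin [1977]; Lyubarskii and Vershynin [2010]) then give all shears of bounded operator norm. Standard matrix decompositions finish the construction.

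### 3.3 Analysis

**Theorem 1.** *Let $n\ge10$ and $M\in\mathbb C^{n\times n}$.*

1. *If $\operatorname{rank}M\ge n-1$ or $\operatorname{rank}M\le n/2$, then $tM\in\mathcal T^3$ for all sufficiently small $t>0$.*
2. *For every $M$, we have $tM\in\mathcal T^4$ for all sufficiently small $t>0$.*
3. *The closure of $\{tAB:t\in\mathbb C,\ A,B\in\mathcal T\}$ has Lebesgue measure zero.*

*Proof.* See Section 1 of the Supplementary Materials. □

Thus four embedding layers compute $x\mapsto M\Phi(x)$ for every $M$, up to one overall gain, and three suffice when $M$ is invertible. The next theorem controls this gain.

**Theorem 2.** *There is an absolute constant $L_0$ such that, for every $n$ divisible by four and every $L\ge L_0$,*
$$\{M\in\mathbb C^{n\times n}:\|M\|\le1-L_0/L\}\subset\mathcal F^L .$$
*For no $n$ and $L$ does $\mathcal F^L$ contain a centered operator-norm ball of radius greater than one.*

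*Proof.* See Section 2 of the Supplementary Materials. □

For the unnormalized weights of CosNet, the largest centered ball in $\mathcal T^L$ therefore has radius $(1-O(1/L))\,n^{L/2}$, uniformly over these widths. Targets of other sizes can be padded with zeros, at the price of at most three extra units in each hidden layer.

## 4 Conclusion

At fixed width, a bounded number of phase-only layers recovers all the linear maps that CosNet gives up by discarding amplitudes. Three layers are necessary and sufficient for the invertible maps. A larger depth, still independent of the width, also gives nearly the best possible gain.

**Limitation** Theorem 1 does not cover $2\le n\le9$, and it does not decide between three and four layers when $n/2<\operatorname{rank}M<n-1$. Its scalar is not quantified. The constant $L_0$ is large and has not been optimized. Neither theorem asserts that training finds the factorization.

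# Supplementary Materials

## 1 Proof of Theorem 1

**Foundation setting** Put $m=n-1$ and
$$R=[e_2-e_1,\dots,e_n-e_1]\in\mathbb R^{n\times m},\qquad S=[e_1,R].$$
Then $\det S=1$ and $\mathbf 1^\top S=e_1^\top$. Let $\mathcal X$ be the manifold of real invertible $n\times n$ matrices with first row $\mathbf 1^\top$, and define
$$G:\mathcal X\times\mathcal T\times\mathcal X\to\mathbb C^{n\times n},\qquad G(X,B,Z)=XBZ^\top .$$
All differentials are taken over $\mathbb R$.

**Definition 1.** *Complex matrices $N$ and $N'$ are equivalent if $N'=UNU'$ for real invertible $U,U'$. A $k\times k$ matrix $N$ is simple if $\det(N-\lambda\bar N)$ has degree $k$ and distinct roots. A $k\times(k+1)$ matrix $K$ is controllable if $\mu K-\lambda\bar K$ has rank $k$ for all $(\mu,\lambda)\in\mathbb C^2\setminus\{0\}$.*

Controllability is an open condition, since the projective line is compact. It says that the real pencil $(\Re K,\Im K)$ has no elementary divisors and no row minimal indices. Its Kronecker form is then the single $k\times(k+1)$ singular block. Kronecker's theorem over $\mathbb R$ (Gantmacher [1959], Chapter XII) therefore gives:

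$$\text{all controllable matrices of a given size are equivalent.}\tag{2}$$

**Definition 2.** *A matrix $N\in\mathbb C^{m\times m}$ is reachable if $G$ takes the value $0\oplus N$ at a point where $dG$ is surjective.*

The reachable matrices form an open set, by the submersion theorem. This set is invariant under equivalence, since $X\mapsto(1\oplus U)X$ is a diffeomorphism of $\mathcal X$ for each real invertible $U$.

**Lemma 1.** *If $R^\top MR$ is reachable, then $tM\in\mathcal T^3$ for all sufficiently small $t>0$.*

*Proof.* For $X\in\mathcal X$, let $X^\epsilon$ have first row $\mathbf 1^\top$ and remaining entries $(e^{i\epsilon x_{jk}}-1)/(i\epsilon)$. This matrix depends smoothly on $(\epsilon,X)$, with $X^0=X$. Put $\Delta_\epsilon=\operatorname{diag}(i\epsilon,1,\dots,1)$ and consider the equation
$$X^\epsilon B(Z^\epsilon)^\top=\Delta_\epsilon S^\top MS\Delta_\epsilon. \tag{3}$$
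At $\epsilon=0$ it reads $G(X,B,Z)=0\oplus R^\top MR$. By the implicit function theorem, it has a solution for every small real $\epsilon$.

Let $A\in\mathcal T$ have first row $\mathbf 1^\top$ and remaining entries $e^{i\epsilon x_{jk}}$. Define $C$ from $Z$ in the same way. Then
$$S^\top A=\operatorname{diag}(1,i\epsilon,\dots,i\epsilon)X^\epsilon,$$
and likewise for $C$. Multiplying (3) on both sides by this diagonal matrix gives $S^\top ABC^\top S=-\epsilon^2S^\top MS$. Hence $(-A)BC^\top=\epsilon^2M$. □

We next show that input and output phases can make $R^\top MR$ simple. After that, we show that all simple matrices are reachable.

**Lemma 2.** *If $\operatorname{rank}M\ge n-1$, then $R^\top DMD'R$ is simple for some diagonal unitaries $D,D'$.*

*Proof.* For any square $Y$ of order $n$, the $(1,1)$ entry of $\operatorname{adj}(S^\top YS)$ gives
$$\det(R^\top YR)=\mathbf 1^\top\operatorname{adj}(Y)\mathbf 1=\sum_{l=1}^n\det Y^{[l]}, \tag{4}$$
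where $Y^{[l]}$ is $Y$ with row $l$ replaced by $\mathbf 1^\top$. For phase vectors $d,d'$ and the corresponding diagonal matrices, it follows that
$$\det(R^\top DMD'R)=\det D\,\det D'\;\overline{d'}^{\,\top}\operatorname{adj}(M)\,\bar d .$$
Since $\operatorname{adj}M\ne0$ and phase vectors span $\mathbb C^n$, this is nonzero for some $d,d'$. Replacing $M$ by $DMD'$, we may assume that $\det(R^\top MR)\neq0$.

Now treat $d_1,\dots,d_n$ as indeterminates. By (4),
$$p(\lambda,d):=d_1\cdots d_n\det\big(R^\top(DM-\lambda D^{-1}\bar M)R\big)=\sum_l d_l\det\,(D^2M-\lambda\bar M)^{[l]}$$
is a polynomial. It has three properties:

- (a) In each monomial, exactly one $d_l$ has exponent $1$. Every other $d_j$ has exponent $0$ or $2$.
- (b) It is homogeneous when $\lambda$ has weight $2$ and each $d_j$ has weight $1$.
- (c) It has degree $m$ in $\lambda$ and is not divisible by $\lambda$, as one sees at $d=\mathbf 1$.

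Suppose that its discriminant in $\lambda$ vanishes identically. By Gauss's lemma, $p=q^2h$ in $\mathbb C[\lambda,d]$, where $q$ is irreducible and involves $\lambda$. By (b), $q$ is weighted homogeneous. By (c), it is not a multiple of $\lambda$, so it involves some $d_l$. Since $\deg_{d_l}p\le2$, we have $q=\alpha d_l+\beta$, with $\alpha,\beta,h$ free of $d_l$. Here $\alpha\neq0$, and $\beta\ne0$ by irreducibility. Thus
$$p=h\alpha^2d_l^2+2h\alpha\beta\,d_l+h\beta^2 .$$

Fix a monomial order. By (a), the leading monomial of $h\alpha^2$ contains some $d_j$, $j\ne l$, with exponent $1$. The same is then true of the leading monomial of $h$. Because $\deg_{d_j}p\le2$, the factor $q$ is free of $d_j$. Hence the leading monomial of $2h\alpha\beta\,d_l$ contains both $d_j$ and $d_l$ with exponent $1$. This contradicts (a).

The product of the discriminant and the leading coefficient of $p$ in $\lambda$ is therefore a nonzero polynomial in $d$. It is nonzero at some $d\in\mathbb T^n$. At that point $D^{-1}=\bar D$, so $R^\top DMR$ is simple. □

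The middle layer is built from the following circulant. For $g\ge5$, put $\zeta=e^{2\pi i/g}$ and define $b:\mathbb Z/g\to\mathbb T$ by
$$(b(0),b(1),b(2))=(\zeta,\zeta^2,1),\qquad b(t)=\zeta^t\quad(3\le t<g).$$
Let $\Gamma_g=(b(k-j))_{j,k}$ and $f_\nu=(\zeta^{\nu j})_j$. Then $\Gamma_gf_\nu=\hat b(\nu)f_\nu$, where $\hat b(\nu)=\sum_tb(t)\zeta^{\nu t}$.

**Lemma 3.** *The following hold for $g\ge5$.*

1. *We have $\hat b(\nu)=0$ if and only if $\nu=0$. The ratios $\hat b(\nu)/\overline{\hat b(-\nu)}$, for $\nu\ne0,\pm1$, are distinct.*
2. *If $(\alpha_j+\beta_k)\,b(k-j)$ is real for all $j,k$, where $\alpha,\beta\in\mathbb C^g$, then $\alpha_j+\beta_k=0$ for all $j,k$.*

*Proof.* Part 1. With $x=\zeta^\nu$, direct summation gives
$$\hat b(\nu)=g\,\mathbb I_{[\nu=-1]}+(\zeta-1)(1-x)\big(1+(1+\zeta)x\big).$$
This vanishes at $\nu=0$. It is nonzero for $\nu\ne0,-1$, because $|1+\zeta|>1$. The remaining value $\hat b(-1)=g-|1-\zeta|^2(2+\bar\zeta)$ is not real. For $\nu\ne0,\pm1$, the ratio in the statement equals
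$$-\zeta\,\frac{1+(1+\zeta)x}{1+(1+\bar\zeta)x},$$
which is an injective function of $x$.

Part 2. Put $y_t=b(t)^2$. The hypothesis says that
$$(\alpha_j+\beta_{j+t})y_t=\bar\alpha_j+\bar\beta_{j+t}.$$
Fix $\nu\neq0$ and let $u,v$ be the coefficients of $f_\nu$ in $\alpha,\beta$. Comparing coefficients of $\zeta^{\nu j}$ gives $r(x_t,y_t)=0$ for all $t$, where
$$x_t=\zeta^{\nu t},\qquad r(x,y)=(u+vx)y-(u'+v'x)$$
for some constants $u',v'$. We claim that $u=v=0$. Note that $x_t\ne x_{t+1}$.

- If $g\ge7$, the sequence $r(\zeta^{\nu t},\zeta^{2t})$ is a combination of at most four geometric sequences. It vanishes at $t=3,4,5,6$, so it vanishes identically. At $t=0,1$ we have $y_t\ne\zeta^{2t}$. Hence $u+vx_0=u+vx_1=0$.
- If $g=6$, then $y_2=y_3=1$. Thus $r(x,1)\equiv0$ and $r=(u+vx)(y-1)$. Since $y_0,y_1\ne1$, again $u+vx_0=u+vx_1=0$.
- If $g=5$, both $x_t$ and $y_t$ run through all fifth roots of unity. Suppose $(u,v)\neq0$. If $uv'=vu'$, then $r=(u+vx)(y-c)$ for some $c$, which vanishes at no more than two of the five points. So $uv'\ne vu'$, and $x_t\mapsto y_t$ extends to a Möbius map. This map preserves the unit circle and preserves or reverses cyclic order. Hence $y_t=c\,x_t^{\pm1}$ is a geometric sequence. But $y_3/y_2=\zeta$ and $y_4/y_3=\zeta^2$, a contradiction.

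The claim shows that $\alpha_j+\beta_k$ is a constant. Its products with $1$ and with $\zeta$ are both real, so it is zero. □

Partition $n\times n$ matrices according to $n=1+(n-2)+1$. Let $\Pi$ be the projection that discards the central block.

**Lemma 4.** *For $n\ge10$, there is a point at which $G=0\oplus P\oplus0$, with $P$ simple of order $n-2$, and at which $d(\Pi G)$ is surjective.*

*Proof.* Write $n=g_1+g_2$ with $g_1,g_2\ge5$. Denote the corresponding Fourier vectors and eigenvalues by $f^a_\nu$ and $\hat b_a(\nu)$, for $a=1,2$. For $z,w\in\mathbb T$, put
$$B=\begin{bmatrix}\Gamma_{g_1}&w\,f^1_1(f^2_1)^*\\ f^2_1(f^1_1)^*&z\,\Gamma_{g_2}\end{bmatrix}\in\mathcal T .$$
Each of the four blocks has zero row and column sums. Let $V$ be the span of the indicator vectors of the two groups of coordinates. Choose $X\in\mathcal X$ whose middle $n-2$ rows are a real basis of $V^\perp$ and whose last row is the indicator of the first group. Then $G(X,B,X)=0\oplus P\oplus0$.

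Part 1: the choice of $z$ and $w$. Up to a nonzero constant, $\det(P-\lambda\bar P)$ is the determinant of $B-\lambda\bar B$ on $V^\perp$. Set
$$\ell^1_\nu=\hat b_1(\nu)-\lambda\overline{\hat b_1(-\nu)},\qquad \ell^2_\nu=z\hat b_2(\nu)-\lambda\bar z\,\overline{\hat b_2(-\nu)},\qquad Q_\pm=\ell^1_{\pm1}\ell^2_{\pm1}.$$
In the basis $\{f^a_\nu:\nu\ne0\}$, the two groups interact only at $\nu=1$ and at $\nu=-1$. The determinant is therefore
$$(Q_+-g_1g_2w)\,(Q_--g_1g_2\bar w\lambda^2)\prod_{a=1,2}\ \prod_{\nu\ne0,\pm1}\ell^a_\nu. \tag{5}$$
By Lemma 3, the linear factors in (5) have distinct roots for all but finitely many $z$. Fix such a $z$. The same lemma shows that $Q_\pm$ have degree two and that $Q_\pm(0)\ne0$.

Any multiple root of (5) is a root of one of the first two factors. It also belongs to one of the following finite sets, none of which depends on $w$:

- the roots of the linear factors;
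- the critical points of $Q_+$ or of $Q_-/\lambda^2$;
- the roots of the nonzero polynomial $Q_+Q_--(g_1g_2\lambda)^2$.

A given $\lambda$ is a root of each of the first two factors for at most one $w$. Also, the degree of (5) drops for at most one $w$. Hence $P$ is simple for all but finitely many $w$. Fix such a $w$.

Part 2: surjectivity. Write $\langle\Lambda,Y\rangle=\Re\sum_{j,k}\Lambda_{jk}Y_{jk}$. Suppose that $\Lambda_0$ has zero central block and annihilates the image of $dG$ at $(X,B,X)$. We must show that $\Lambda=X^\top\Lambda_0X$ is zero. The first and last rows of $X$ span $V$. Hence each of the four blocks $\Lambda_{ab}$, taken with respect to $n=g_1+g_2$, has entries of the form $\alpha_j+\beta_k$.

Varying $B$ gives $\langle\Lambda,iB\circ\Theta\rangle=0$ for all real $\Theta$, so $\Lambda\circ B$ is real. Lemma 3 gives $\Lambda_{11}=\Lambda_{22}=0$.

Expand $\Lambda_{12}\circ B_{12}$ in the basis $f^1_\nu(f^2_{\nu'})^\top$. Its support lies in $\{\nu=1\}\cup\{\nu'=-1\}$. Since the matrix is real, its support is invariant under negation, and so lies in $\{(1,1),(-1,-1)\}$. Dividing entrywise by $B_{12}$ gives, for some $\gamma\in\mathbb C$,
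$$\Lambda_{12}=\bar w\big(\gamma f^1_{-2}\mathbf 1^\top+\bar\gamma\,\mathbf 1(f^2_2)^\top\big).$$

For $u\in\mathbb C$, consider the real vectors
$$x=(uf^1_2+\bar uf^1_{-2},\,0),\qquad \xi=(-\mathbf 1/g_1,\ \mathbf 1/g_2).$$
Since $\mathbf 1^\top\xi=0$, the variation $\dot Z=X\xi x^\top$ is tangent to $\mathcal X$. Moreover,
$$Bx=\big(u\hat b_1(2)f^1_2+\bar u\hat b_1(-2)f^1_{-2},\,0\big).$$
Using $g_1,g_2\ge5$, this variation gives
$$0=\langle\Lambda,Bx\xi^\top\rangle=g_1\,\Re\big(u\,\hat b_1(2)\,\bar w\gamma\big).$$
As $u$ is arbitrary and $\hat b_1(2)\ne0$, we obtain $\gamma=0$. Thus $\Lambda_{12}=0$. Exchanging the two groups gives $\Lambda_{21}=0$. □

**Lemma 5.** *For $n\ge10$, every simple $m\times m$ matrix is reachable.*

*Proof.* We begin with two observations about any simple matrix $N$. At each root $\lambda_j$, the matrix $N-\lambda_j\bar N$ has a one-dimensional left kernel, spanned by some $y_j$. Choose a real vector $v$ with $y_j^\top v\ne0$ for all $j$.

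- (a) If $e^{2i\theta}$ is none of the $\lambda_j$, then $[N,e^{i\theta}v]$ is controllable. Indeed, $y_j^\top(e^{i\theta}-\lambda_je^{-i\theta})v\neq0$ for every $j$.
- (b) If the rows of $Y$ are a real basis of $v^\perp$, then $YN$ is controllable. Indeed, no $y_j^\top$ lies in the complex row space of $Y$.

Take the point and the matrix $P$ of Lemma 4. By (a), there is a column $c$ such that $[P,c]$ is controllable. Since $\Pi G$ is a submersion at this point, for small real $\delta$ there is a nearby point at which
$$G=0\oplus\begin{bmatrix}P_\delta&\delta c\\0&0\end{bmatrix},$$
and these points converge to the original one as $\delta\to0$. Fix $\delta\ne0$ so small that $d(\Pi G)$ is still surjective and $[P_\delta,c]$ is controllable. Then $K=[P_\delta,\delta c]$ is controllable as well.

By (2), the orbit of $K$ under $GL_{m-1}(\mathbb R)\times GL_m(\mathbb R)$ is open. Its tangent space is therefore all of $\mathbb C^{(m-1)\times m}$. This action is realized by $X\mapsto(1\oplus U\oplus1)X$ and $Z\mapsto(1\oplus U')Z$. So, at the new point, the image of $dG$ contains every matrix supported in the position of $K$. In particular, it contains $\ker\Pi$. Since $d(\Pi G)$ is surjective, so is $dG$.

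Thus $\begin{bmatrix}K\\0\end{bmatrix}$ is reachable, and by (2) this holds for every controllable $K$ of size $(m-1)\times m$. Given any $y\in\mathbb C^m$, openness shows that $\begin{bmatrix}K\\ \eta y^\top\end{bmatrix}$ is reachable for small real $\eta\ne0$. Rescaling the last row shows that $\begin{bmatrix}K\\y^\top\end{bmatrix}$ is reachable. By (b), every simple matrix is equivalent to one of this form. □

Call a zero-one matrix a *grouping matrix* if each of its columns contains exactly one $1$.

**Lemma 6.** *Let $\mathcal V$ be an $r$-dimensional space of row vectors in $\mathbb C^n$, with $r<n$. There are $Q\in\mathcal T$ and an $(r+1)\times n$ grouping matrix $E$ such that the rows of $EQ$ are independent and their span contains $\mathcal V$.*

*Proof.* Consider the natural smooth map $\mathbb T^n\setminus\mathcal V\to\mathbb P(\mathbb C^n/\mathcal V)$. Its target has real dimension $2(n-r-1)$. Let $a$ be a point where its differential has maximal rank. By the constant rank theorem, the fibre through $a$ is locally a manifold of dimension $s\ge2(r+1)-n$. This fibre lies in $\mathcal V^+=\mathcal V+\mathbb Ca$.

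The tangent space of the fibre lies in $ia\circ\mathbb R^n$, so a real basis of it is independent over $\mathbb C$. The tangent space also lies in the complex span of the fibre. Hence $\mathcal V^+$ contains $s$ independent phase vectors.

Complete them to a basis of $\mathcal V^+$ using vectors with entries of modulus at most two. Write each added vector as a sum of two phase vectors. This uses $s+2(r+1-s)\le n$ phase vectors in total, and (1) raises the number to exactly $n$. Take these as the rows of $Q$, and let $E$ form the sums. □

*Proof of Theorem 1.* Part 1. If $\operatorname{rank}M\ge n-1$, Lemmas 2, 5 and 1 give $tDMD'\in\mathcal T^3$ for all small $t>0$. Absorb $D^{-1}$ and $D'^{-1}$ into the outer factors.

Suppose instead that $\operatorname{rank}M\le k=\lfloor n/2\rfloor$. Write $M=UB_0U'^\top$, where $B_0$ is the unnormalized Fourier matrix of order $k$ and $U,U'\in\mathbb C^{n\times k}$. Let $E$ be a $k\times n$ grouping matrix with at least two ones in each row. For small $t$, there are $A,C\in\mathcal T$ with $AE^\top=\sqrt t\,U$ and $CE^\top=\sqrt t\,U'$. Then $tM=A(E^\top B_0E)C^\top$, and $E^\top B_0E\in\mathcal T$.

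Part 2. If $M$ is invertible, apply Part 1 to $MQ^{-1}$ for any invertible $Q\in\mathcal T$. Otherwise, let $r=\operatorname{rank}M$ and apply Lemma 6 to the row space of $M$. This gives $M=M_1EQ$, where $M_1$ has $r+1$ columns and rank $r$. Append $n-r-1$ columns to $M_1$ to obtain a matrix $\tilde M$ of rank $n-1$. By Part 1, $t\tilde M=ABC$ with $A,B,C\in\mathcal T$. If $C_1$ consists of the first $r+1$ columns of $C$, then
$$tM=AB(C_1E)Q.$$
Every column of $C_1E$ is a column of $C$, so $C_1E\in\mathcal T$.

Part 3. We can absorb the phase of $t$ into $B$. Using $AB=(AD)(D^{-1}B)$, we can also take the first row of $A$ to be $\mathbf 1^\top$. The set is therefore semialgebraic of dimension at most $2n^2-n+1<2n^2$. The closure of a semialgebraic set has the same dimension, so it is a null set. □

## 2 Proof of Theorem 2

**Foundation setting** Let $n=4k$, and divide matrices into $k\times k$ blocks indexed by $0,1,2,3$. For $a\ne b$, the *shear* $e_{ab}(Y)$ is the identity matrix with $Y$ inserted in block $(a,b)$.

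Let $F$ be the unitary Fourier matrix of order $k$. For $(s,s')\in\{\pm1\}^2$, put $(\chi_0,\chi_1,\chi_2,\chi_3)=(1,s,s',ss')$. Let $H$ have the block $\chi_aF/2$ in block row $a$ and block column $(s,s')$. Then $H$ is unitary and $H\in\mathcal F$.

Given real $k\times k$ matrices $\alpha,\beta$, replace the blocks in row $0$ of $H$ by $\frac12F\circ e^{i(s\alpha+s'\beta)}$. Multiply the result on the right by $H^*$. We obtain a matrix $T(\alpha,\beta)\in\mathcal F^2$ that agrees with the identity outside block row $0$. The blocks in that row are $(F\circ c_a)F^*$, where, entrywise,
$$(c_0,c_1,c_2,c_3)=(\cos\alpha\cos\beta,\ \ i\sin\alpha\cos\beta,\ \ i\cos\alpha\sin\beta,\ \ -\sin\alpha\sin\beta). \tag{6}$$

**Definition 3.** *A matrix $M$ has cost at most $\kappa$ if, for every integer $h\ge1$, there are a positive even $\ell\le\kappa h$ and a scalar $\tau\in[e^{-\kappa/h},1]$ such that $\tau M\in\mathcal F^\ell$.*

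Cost bounds add under multiplication. They are unchanged by adjoints and by multiplication with permutation matrices or diagonal unitaries. Below, $O(1)$ denotes an absolute constant.

**Lemma 7.** *Every diagonal matrix with entries in $[0,1]$ belongs to $\mathcal F^{16}$.*

*Proof.* Take $\beta=0$ and $\alpha_{jl}=\theta_j$ in (6). On the $j$-th coordinates of blocks $0$ and $1$, the matrix $T$ acts as $\begin{bmatrix}\cos\theta_j&i\sin\theta_j\\0&1\end{bmatrix}$. If $\phi=-\arctan(\sin\theta)$, then
$$\begin{bmatrix}\cos\phi&i\sin\phi\\0&1\end{bmatrix}\begin{bmatrix}\cos\theta&i\sin\theta\\0&1\end{bmatrix}=\operatorname{diag}\Big(\frac{\cos\theta}{\sqrt{1+\sin^2\theta}},\,1\Big).$$
The first entry takes every value in $[0,1]$. So four layers set the diagonal of one block, and sixteen set all four blocks. □

**Lemma 8.** *If $\|E\|_{\max},\|E'\|_{\max}\le2/\sqrt k$, then $e_{ab}(EE')$ has cost at most $288$.*

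*Proof.* Let $X$ be real with $\|X\|_{\max}\le1$. Fix $h\ge1$ and put $\gamma=(1+h^{-2})^{-1/2}$. Take $\alpha=\arctan(X/h)$ entrywise. Since $\cos\alpha\ge\gamma$, we can choose $\beta$ with $\cos\alpha\cos\beta=\gamma$ in every entry.

Let $D=\operatorname{diag}(I,\gamma I,\gamma I,\gamma I)$, which lies in $\mathcal F^{16}$. By (6), there are matrices $Y_2,Y_3$ such that
$$DT(\alpha,\pm\beta)=\gamma\,e_{01}\big(\tfrac ih(F\circ X)F^*\big)\,e_{02}(\pm Y_2)\,e_{03}(\pm Y_3).$$
These shears commute, so
$$\big[DT(\alpha,\beta)\,DT(\alpha,-\beta)\big]^h=\gamma^{2h}\,e_{01}\big(2i(F\circ X)F^*\big).$$
The left side has $36h$ layers, and $\gamma^{2h}\ge e^{-1/h}$. The shear on the right therefore has cost at most $36$. Conjugation by a diagonal unitary gives the same bound without the factor $i$.

Write $E=2F\circ(X+iX')$ with $X,X'$ real and $\|X\|_{\max},\|X'\|_{\max}\le1$. It follows that $e_{01}(\pm EF^*)$ has cost at most $72$. By taking adjoints and permuting blocks, so does $e_{12}(\pm FE')$. Finally, apply the commutator identity
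$$e_{01}(Y)\,e_{12}(Y')\,e_{01}(-Y)\,e_{12}(-Y')=e_{02}(YY')$$
with $Y=EF^*$ and $Y'=FE'$, and permute the blocks. □

The next lemma is a standard form of Kashin's theorem. We include its short proof.

**Lemma 9.** *Every $Y\in\mathbb C^{k\times k}$ with $\|Y\|\le1$ can be written as $\sum_{j=1}^9E_jE_j'$, with $k\times k$ factors satisfying $\|E_j\|_{\max},\|E'_j\|_{\max}\le2/\sqrt k$.*

*Proof.* Let $\Xi$ be a $9k\times k$ matrix of independent random signs, with rows $\xi_l$. For real unit vectors $x$, the sharp Khinchin inequality (Szarek [1976]) gives $\mathbb E|\langle\xi_l,x\rangle|\ge1/\sqrt2$. With further independent signs $\varepsilon_l$, symmetrization and the contraction principle (Ledoux and Talagrand [1991]) give
$$\mathbb E\sup_{\|x\|_2=1}\big(\mathbb E\|\Xi x\|_1-\|\Xi x\|_1\big)\le2\,\mathbb E\sup_{\|x\|_2=1}\sum_l\varepsilon_l|\langle\xi_l,x\rangle|\le2\,\mathbb E\Big\|\sum_l\varepsilon_l\xi_l\Big\|_2\le6k .$$
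Since $9/\sqrt2-6>1/4$, some $\Xi$ satisfies $\|\Xi x\|_1\ge\frac k4\|x\|_2$ for all real $x$.

By duality, each real $y$ equals $\Xi^\top u$ for some $u$ with $\|u\|_\infty\le4\|y\|_2/k$. Treating real and imaginary parts separately gives the same bound for complex $y$. Apply this to the rows of $Y$ to obtain $Y=U\Xi$ with $\|U\|_{\max}\le4/k$. Now split $\frac{\sqrt k}2U$ and $\frac2{\sqrt k}\Xi$ into nine square blocks each. □

**Corollary 1.** *Every $M\in\mathbb C^{n\times n}$ with $\|M\|\le1$ has cost $O(1)$.*

*Proof.* By Lemmas 8 and 9, all shears $e_{ab}(Y)$ with $\|Y\|\le1$ have cost $O(1)$. We first work on two blocks, leaving the others fixed. For a unitary $U$ of order $k$, Whitehead's identity reads
$$e_{01}(U)\,e_{10}(-U^*)\,e_{01}(U)=\begin{bmatrix}0&U\\-U^*&0\end{bmatrix}.$$
Hence $U\oplus U^*$ has cost $O(1)$. For a diagonal unitary $D$,
$$UDU^*\oplus I=(U\oplus U^*)(D\oplus I)(U^*\oplus U).$$
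By the spectral theorem, all block diagonal unitaries have cost $O(1)$.

The cosine-sine decomposition writes any unitary on two blocks as a product of two block diagonal unitaries and, between them, a matrix
$$\begin{bmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{bmatrix}=e_{01}\big(-\tan\tfrac\Theta2\big)\,e_{10}(\sin\Theta)\,e_{01}\big(-\tan\tfrac\Theta2\big).$$
Here $\Theta$ is diagonal with entries in $[0,\pi/2]$, and the functions act on its diagonal. All three inserted blocks have norm at most one. So every unitary on two blocks has cost $O(1)$.

Block QR elimination uses six such unitaries to make any unitary on four blocks upper block triangular, and hence block diagonal. Thus every unitary of order $n$ has cost $O(1)$. The singular value decomposition and Lemma 7 complete the proof. □

*Proof of Theorem 2.* Let the integer $\kappa\ge17$ bound the cost in Corollary 1, and set $L_0=2\kappa^2$. For $L\ge L_0$, put $h=\lfloor(L-17)/\kappa\rfloor$. Then $h\ge L/(2\kappa)$, so
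$$1-L_0/L\le1-\kappa/h\le e^{-\kappa/h}.$$

Let $\|M\|\le1-L_0/L$, and apply Corollary 1 to $M'=e^{\kappa/h}M$. We get $\tau M'\in\mathcal F^\ell$, with $\ell\le\kappa h$ even and $e^{-\kappa/h}\le\tau\le1$. By Lemma 7,
$$M=\big(e^{-\kappa/h}\tau^{-1}I\big)(\tau M')\in\mathcal F^{\ell+16},\qquad \ell+16\le L-1.$$
Inserting copies of $I=HH^*$ gives $M\in\mathcal F^{2\lfloor L/2\rfloor}$. This settles even $L$. For odd $L$, apply the same conclusion to $MH^*$ and append the factor $H$.

Finally, the rows of a matrix in $\mathcal F$ are unit vectors. By Hadamard's inequality, every matrix in $\mathcal F^L$ has determinant of modulus at most one. Hence $\rho I\notin\mathcal F^L$ whenever $\rho>1$. □
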